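# Two Comparisons per Voter Learn a Population of Preferences: Sharp Rates from Slice Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data usually come from many people, each of whom compares only a few pairs of alternatives. In the linear model, a voter is a unit vector in $\mathbb R^d$, and a comparison reveals on which side of a hyperplane the voter lies. It was recently shown that two comparisons per voter determine the distribution of voters. How many voters does it take to learn that distribution? How does this number change when each voter answers more questions, or better chosen ones?

In this paper, we determine the number of voters needed for Wasserstein error $\varepsilon$, up to factors depending only on $d$. The result covers every $d\ge4$ and every number $t\ge 2$ of comparisons per voter, and assumes nothing about the distribution. Two random comparisons require $\Theta(\varepsilon^{-(2d-1)})$ voters. Two nearly parallel comparisons require $\Theta(\varepsilon^{-(2d-2)})$, and no constant number of adaptive comparisons does better. For general $t$, random, designed and adaptive comparisons have three different rates, and random comparisons gain a logarithmic factor exactly when $t\ge d$. The analysis builds on the link between slice discrepancy and kernel spectra that Xie, Liang and Song used to study ReLU networks.

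## 1 Introduction

Reward models and recommender systems are trained on comparisons made by people who disagree with one another. In the simplest model, a voter has a type $w$ on the unit sphere and assigns utility $\langle w,\phi\rangle$ to an alternative with embedding $\phi$. Comparing two alternatives whose embeddings differ by $q$ reveals the bit
$$\mathbb 1[\langle q,w\rangle\ge0].\tag{1}$$
Types are drawn from an unknown population $\mu$. Questions about inequality or the choice of a committee concern $\mu$ as a whole, and an estimate in Wasserstein distance controls every Lipschitz average of $\mu$ at once.

However, each voter answers only a few comparisons, so no individual type can be located. With one comparison per voter, even infinite data are not enough: every density symmetric under $w\mapsto-w$ answers every question like a fair coin. Ge et al. (2026) discovered that two comparisons identify $\mu$, and gave sample bounds for its moments. This leaves the statistical problem open. How many voters are needed to learn $\mu$ itself? What is an additional comparison worth? Does it help to design the questions?

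We settle these questions in every fixed dimension $d\ge 4$. The starting point comes from neural networks. Xie, Liang and Song (2017) measured the diversity of ReLU units by counting them in *slices*, which are intersections of two hemispheres. They wrote the resulting discrepancy as a kernel energy, and they used the spherical harmonic spectrum of a related kernel to show that a small gradient forces a small residual. Two comparisons ask precisely whether a voter lies in a slice. We use the same tools to show that a small error in response frequencies forces a small error in the population. More specifically,

- We attach a spectrum to every rotation-invariant questionnaire, and show that it bounds the estimation error for every population, including populations with atoms.
- We extend the kernel formula for slices to correlated comparisons. It shows that a narrow slice, which contains few voters, is more informative than a wide one by a factor of order $1/\varepsilon$.
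- We show that $d$ or more random comparisons create rare small simplices, and that all scales of these simplices contribute equally. This produces the logarithm in the rate.

All the upper bounds have matching lower bounds.

## 2 Related work

Ge et al. (2026) is the closest to our work, and we use its model. It proves identifiability from two comparisons, and estimates each fixed moment from a number of voters polynomial in $d$ and $1/\varepsilon$. To our knowledge, the minimax rate for the distribution was not known for any fixed $t\ge2$. Tatli et al. (2024), Chidambaram et al. (2025) and Cherapanamjeri et al. (2025) study heterogeneous preferences in other models.

With one response per individual, (1) is the random coefficients binary choice model. Gautier and Kitamura (2013) estimate a $\beta$-smooth density in $L^2$ at rate $n^{-\beta/(2\beta+2d-1)}$, up to logarithms, assuming that it is supported in a hemisphere. Our exponent $2d-1$ for random comparisons has the same origin, but needs neither assumption. Tian et al. (2017) learn a population of coins from $t$ tosses each. There the error cannot fall below order $1/t$, whereas here it tends to zero for $t=2$. Our logarithm has a one-dimensional precedent in the rate $(n\log n)^{-1/3}$ for interval censoring (Groeneboom and Wellner, 1992; Birgé, 1999).

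A voter who answers $t$ comparisons sends $t$ bits. Estimation from arbitrary $t$-bit messages is well understood (Han et al., 2018; Barnes et al., 2020; Acharya et al., 2021). Our lower bounds follow the scheme of that literature, and our rate for adaptive comparisons is the one it predicts. What we add in that case is that linear comparisons attain the rate, even when $t=2$. The rates for random and non-adaptive comparisons depend on the geometry of hyperplane arrangements and do not follow from counting bits.

Slice discrepancy goes back to Blümlinger (1991), and its Stolarsky-type energy formula to Bilyk and Lacey (2017). The Gaussian orthant formula that we use is classical (Cheng, 1969). We also borrow the Fourier approach to discrepancy (Beck and Chen, 1987) and to Wasserstein bounds (Bobkov and Ledoux, 2021).

## 3 Problem setting and preliminaries

Fix $d\ge4$ and put $s=d-1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $\sigma$. Distances on $\mathbb S$ are geodesic, and $B(w,r)$ is the open cap of radius $r$. The loss is
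$$W_1(\mu,\nu)=\sup\Big\{\int\varphi\,d(\mu-\nu):\ \varphi\text{ is 1-Lipschitz}\Big\}.$$

Voters $w_1,\dots,w_n$ are drawn independently from $\mu$ and are interviewed once each, in order. Each answers $t$ queries of the form (1). As in Ge et al. (2026), any direction may be queried. We consider three classes of protocols.

- **Passive.** All queries are independent and uniform on $\mathbb S$.
- **Batch.** The learner chooses all $t$ queries for a voter before seeing any of that voter's answers.
- **Interactive.** Each query may depend on the voter's earlier answers.

Batch and interactive protocols may be randomized and may use the answers of earlier voters. For each class, let $n^*(\varepsilon,t)$ be the least $n$ for which some protocol and some estimator $\hat\mu$ satisfy $\mathbb E\,W_1(\hat\mu,\mu)\le\varepsilon$ for every probability measure $\mu$ on $\mathbb S$.

The letters $c,C$ denote positive constants depending only on $d$, not necessarily the same at each occurrence. The symbol $\asymp$ means equality up to such constants.

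### 3.1 Questionnaires as partitions

A *questionnaire* is a possibly random decision tree of queries, of depth at most $t$. It partitions $\mathbb S$ into cells of types that give the same answers, and a voter $w$ reveals the cell $U(w)$. We write $\mathcal P$ for the set of cells of positive area. Always $|\mathcal P|\le2^t$. For passive and batch questionnaires, Schläfli's bound for hyperplane arrangements gives
$$|\mathcal P|\le2\sum_{i\le s}\binom{t-1}{i}\le Ct^{s}.\tag{2}$$

A questionnaire is *isotropic* if the law of its partition is invariant under orthogonal maps. In that case, for each fixed $w$, the cell $U(w)$ has positive area almost surely. Indeed, the probability of the opposite event does not depend on $w$ and has integral zero.

On the hemisphere $w_d>0$ we use the chart $u=(w_1,\dots,w_s)/w_d$. Its inverse is 1-Lipschitz, and $\sigma$ has density $J(u)=c(1+|u|^2)^{-d/2}$ in it. On this hemisphere the query $(v,-x)\in\mathbb R^s\times\mathbb R$ asks whether $\langle v,u\rangle\ge x$.

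### 3.2 Spectrum of a questionnaire

Let $Y_{\ell1},\dots,Y_{\ell N_\ell}$ be an orthonormal basis of the spherical harmonics of degree $\ell$, and let $P_\ell$ be the corresponding Legendre polynomial, with $P_\ell(1)=1$. Appendix A lists the facts we need. For $U\subseteq\mathbb S$, define the rotation-invariant quantity
$$m_\ell(U)=\frac1{N_\ell}\sum_j\Big(\int_UY_{\ell j}\,d\sigma\Big)^2=\int_U\int_UP_\ell(\langle w,w'\rangle)\,d\sigma(w)\,d\sigma(w').\tag{3}$$
Parseval's identity gives $\sum_{\ell\ge0}N_\ell m_\ell(U)=\sigma(U)$. For an isotropic questionnaire, set
$$\kappa_\ell=\mathbb E\sum_{U\in\mathcal P}\frac{m_\ell(U)}{\sigma(U)},\qquad V(L)=\sum_{\ell=1}^L\frac{N_\ell}{\ell^2\kappa_\ell}.\tag{4}$$
The numbers $\kappa_\ell$ are the eigenvalues of the operator that resamples a type uniformly from its cell. In censored data models this is known as the information operator. The variance of our estimator will be at most $V(L)/n$.

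### 3.3 Slice discrepancy

Let $x,x'$ be independent standard Gaussian vectors in $\mathbb R^d$. For $0<\alpha\le\pi/2$, the *$\alpha$-questionnaire* asks the two queries $x$ and $y=x\cos\alpha+x'\sin\alpha$. One of its cells is the slice
$$S_\alpha=\{w:\langle x,w\rangle\ge0>\langle y,w\rangle\}.$$
The case $\alpha=\pi/2$ is the passive questionnaire with $t=2$. Put
$$k(z)=\frac14+\frac{\arcsin z}{2\pi}.$$
The $L_2$ slice discrepancy between two probability measures is then
$$\mathbb E\big(\mu(S_{\pi/2})-\nu(S_{\pi/2})\big)^2=\iint k(\langle w,w'\rangle)^2\,d(\mu-\nu)(w)\,d(\mu-\nu)(w').$$
Xie et al. (2017) use this formula with $\mu$ the empirical measure of the hidden units and $\nu=\sigma$. For us, the left side measures how differently two populations answer. We will need the spectrum of the kernel on the right, and of its counterpart for small $\alpha$.

## 4 Main results

We first state the result for the smallest number of comparisons that identifies the population.

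**Theorem 1 (Main, simplified).** *For every $d\ge4$ there is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$,*
$$n^*_{\rm passive}(\varepsilon,2)\asymp\varepsilon^{-(2d-1)},\qquad n^*_{\rm batch}(\varepsilon,2)\asymp n^*_{\rm interactive}(\varepsilon,2)\asymp\varepsilon^{-(2d-2)}.$$
*The second rate is attained by independent $\alpha$-questionnaires with $\alpha\asymp\varepsilon$.*

**Remark 1.** If types were observed exactly, order $\varepsilon^{-(d-1)}$ voters would be needed. Observing two well-chosen bits per voter squares this number.

**Remark 2.** The optimal design asks almost the same question twice. Only a fraction of order $\varepsilon$ of the voters give two different answers, but each of them is then known to lie in a narrow slice.

**Remark 3.** Theorem 1 is the case $t=2$ of the next theorem, whose constants do not depend on $t$.

**Theorem 2 (Main, general).** *For every $d\ge4$ there is $\varepsilon_0>0$ such that, for all $t\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
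$$n^*(\varepsilon,t)\asymp\frac{\varepsilon^{-(d-1)}}{I(\varepsilon)},$$
*where*
$$I(\varepsilon)=\begin{cases}\min\{1,\ (t\varepsilon)^d\}&\text{for passive protocols with }t<d,\\[2pt] \min\{1,\ (t\varepsilon)^d\log(2+\frac1{t\varepsilon})\}&\text{for passive protocols with }t\ge d,\\[2pt] \min\{1,\ (t\varepsilon)^{d-1}\}&\text{for batch protocols},\\[2pt] \min\{1,\ 2^t\varepsilon^{d-1}\}&\text{for interactive protocols}.\end{cases}$$

Thus one interview is worth a fraction $I(\varepsilon)$ of an exact observation. The upper bounds use independent questionnaires, so adapting to earlier voters never improves the order. A passive learner needs order $(\varepsilon\log(1/\varepsilon))^{-1/d}$ comparisons per voter to match two designed ones.

The theorem also shows how to spend a budget of comparisons. The least possible total $nt$ has order $\varepsilon^{-d}$ for passive and batch protocols, reached at $t\asymp1/\varepsilon$. For interactive protocols it has order $\varepsilon^{-(d-1)}\log(1/\varepsilon)$.

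## 5 Analysis roadmap

The upper bounds rest on the following estimate.

**Theorem 3 (Spectrum).** *In each of the three classes, for all integers $t\ge2$ and $L\ge1$, there is an isotropic questionnaire with at most $t$ queries such that*
$$V(L)\le\frac{C\,L^{d-3}}{I(1/L)}.$$

**Intuition.** Consider a perturbation of the uniform population that oscillates at scale $\varepsilon$. It averages out in the interior of a cell. The information supplied by a cell is therefore about $\varepsilon^{d-1}$ times the fraction of its area within $\varepsilon$ of its boundary.

A designer can make a constant fraction of the cells thin, which gives $\varepsilon^{d-1}$ times the number of cells. A typical random cell has width $1/t$, so passive queries lose a further factor $t\varepsilon$. When $t\ge d$, however, there are also about $t^dr$ simplices of each width $r\le1/t$, with boundary fraction $\varepsilon/r$. The product does not depend on $r$, and summing over dyadic scales gives the logarithm.

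This picture leads directly to the lower bounds. The upper bounds need more, because the questionnaire must be informative at every degree $\ell\le L$.

**Outline.** Section 6 proves Theorem 3. Section 7 constructs the estimator and proves the lower bounds. The remaining calculations are in the appendix.

## 6 Bounding the spectrum

Theorem 3 follows from three lemmas, one for each kind of cell.

**Lemma 4 (Slices).** *For $0<\alpha\le\pi/2$ and $\ell\ge1$,*
$$\lambda_\ell(\alpha):=\mathbb E\,m_\ell(S_\alpha)\ge c\,\ell^{-d}\min\{1,\alpha^2\ell^2\},\qquad\mathbb E\,\sigma(S_\alpha)^2\le C\alpha^2.$$

**Lemma 5 (Simplices).** *The passive questionnaire with $t\ge d$ queries satisfies, for all $\ell\ge1$,*
$$\kappa_\ell\ge c\,(1+\ell/t)^{-d}\log(2+\ell/t).$$

**Lemma 6 (Cubes).** *For integers $1\le M\le L$, some isotropic batch questionnaire with $2sM$ queries has $\kappa_\ell\ge c(M/L)^s$ for all $1\le\ell\le L$. If $M$ is a power of two, the same bound holds for an isotropic interactive questionnaire with $s(\log_2M+2)$ queries.*

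*Proof of Theorem 3.* Since $N_\ell\le C\ell^{d-2}$ and $d\ge4$,
$$V(L)\le CL^{d-3}\big/\min_{1\le\ell\le L}\kappa_\ell.\tag{5}$$

For passive protocols with $t<d$, keep two queries. Lemma 4 gives $\kappa_\ell\ge\lambda_\ell(\pi/2)\ge c\ell^{-d}$, and (5) applies. For $t\ge d$, the bound in Lemma 5 decreases in $\ell$, and at $\ell=L$ it has order $I(1/L)$. Again (5) applies.

For batch protocols with $t\ge2s$, use (5) and Lemma 6 with $M=\min\{L,\lfloor t/(2s)\rfloor\}$. For interactive protocols with $t\ge2s$, take the largest power of two not exceeding $\min\{L,2^{\lfloor t/s\rfloor-2}\}$.

There remain batch and interactive protocols with $2\le t<2s$, for which $I(1/L)\asymp L^{-(d-1)}$. Use the $\alpha$-questionnaire with $\alpha=1/L$. Since $S_\alpha$ is one of its cells, Cauchy–Schwarz gives
$$\lambda_\ell(\alpha)^2\le\kappa_\ell\;\mathbb E[\sigma(S_\alpha)m_\ell(S_\alpha)].$$
By Parseval's identity and Lemma 4,
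$$V(L)\le\max_{1\le\ell\le L}\frac{1}{\ell^2\lambda_\ell(\alpha)^2}\cdot\mathbb E\,\sigma(S_\alpha)^2\le C\,\frac{L^{2d-6}}{\alpha^4}\,\alpha^2=CL^{2d-4},$$
which is the required bound. ∎

### 6.1 Proof of Lemma 4

The kernel of a narrow slice has a closed form, proved in Appendix B.

**Lemma 7.** *For $w,w'\in\mathbb S$ and $z=\langle w,w'\rangle$,*
$$\Pr[w,w'\in S_\alpha]=\Big(\frac\alpha{2\pi}\Big)^2+k(z)^2-k(z\cos\alpha)^2.$$

The series for arcsine gives $k(z)=\frac14+\sum_{p\text{ odd}}b_pz^p$ with $b_p\ge cp^{-3/2}$, converging absolutely on $[-1,1]$. Write $k(z)^2=\sum_pa_pz^p$. For odd $p$ we have $a_p=b_p/2$, and for even $p\ge2$ we have $a_p\ge b_1b_{p-1}$. Hence $a_p\ge cp^{-3/2}$ for all $p\ge1$. The second comparison is what supplies the even powers.

Let $e_{p\ell}=\iint\langle w,w'\rangle^pP_\ell(\langle w,w'\rangle)\,d\sigma\,d\sigma$. By (3) and Lemma 7, for $\ell\ge1$,
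$$\lambda_\ell(\alpha)=\sum_{p\ge1}a_p(1-\cos^p\alpha)\,e_{p\ell}.$$
Appendix A shows that $e_{p\ell}\ge0$ always, and that $e_{p\ell}\ge c\ell^{-(d-1)}$ when $\ell^2\le p\le3\ell^2$ and $p\equiv\ell\pmod2$. There are at least $\ell^2$ such values of $p$. For each of them, $a_p\ge c\ell^{-3}$ and
$$1-\cos^p\alpha\ge1-e^{-\alpha^2\ell^2/2}\ge c\min\{1,\alpha^2\ell^2\}.$$
Multiplying these bounds proves the first claim.

For the second claim, $\mathbb E\,\sigma(S_\alpha)^2$ is the integral of the kernel in Lemma 7. The mean value theorem gives
$$|k(z)^2-k(z\cos\alpha)^2|\le C\alpha^2(1-z^2)^{-1/2}.$$
Under $\sigma\otimes\sigma$, the variable $z$ has density proportional to $(1-z^2)^{(d-3)/2}$. The integral is therefore at most $C\alpha^2$. ∎

### 6.2 Proof of Lemma 5

**First, separate the scales.** Let
$$\Phi(r)=\mathbb E\sum_{U\in\mathcal P,\ U\subseteq B(e,r)}m_\ell(U).$$
By isotropy this does not depend on $e$. If $U\subseteq B(e,r)$, then $\operatorname{diam}U\le2r$, and $e$ is within $r$ of any fixed point of $U$. Averaging over $e$ gives
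$$\Phi(r)\le Cr^s\;\mathbb E\sum_Um_\ell(U)\,\mathbb 1[\operatorname{diam}U\le2r].$$
Put $r_i=c_02^{-i}/t$ for $i\ge0$. The constants $A\ge1$ and $c_0\le1$ will be chosen below. The sum of $r_i^{-s}$ over those $i$ with $2Ar_i\ge\operatorname{diam}U$ is at most $C(\operatorname{diam}U)^{-s}\le C/\sigma(U)$. Hence
$$\kappa_\ell\ge c\sum_{i\ge0}r_i^{-2s}\,\Phi(Ar_i).\tag{6}$$
We will prove that
$$\Phi(Ar)\ge c\,t^dr^{2s}(\ell+1/r)^{-d}\qquad\text{for }r\le c_0/t.\tag{7}$$
Given (7), each $i$ with $2^i\le1+\ell/t$ contributes at least $c(1+\ell/t)^{-d}$ to (6). There are at least $c\log(2+\ell/t)$ such indices, which proves the lemma.

**Next, restrict to simplices.** Take $e=e_d$ and work in the chart of Section 3.1. A uniform query is a positive multiple of $(v,-x)$. Here $v$ is a uniform unit vector in $\mathbb R^s$, and $x$ is independent of $v$ with density proportional to $(1+x^2)^{-d/2}$.

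Consider $d$ queries, with parameters $(v_1,x_1),\dots,(v_s,x_s),(v,y)$. Call their directions *good* if
$$|\det(v_1,\dots,v_s)|>\tfrac12\quad\text{and}\quad v=\sum_i\gamma_iv_i\ \text{ with every }\gamma_i>\tfrac1{2\sqrt s}.$$
This condition is open and rotation invariant. It holds for an orthonormal basis with $v=\sum_iv_i/\sqrt s$. So, conditionally on $v$, the directions are good with a fixed positive probability. For good directions, the matrix with rows $v_i$ has an inverse of norm at most $C$, and $\gamma_i\le C$.

For good directions, $x=(x_1,\dots,x_s)\in[-r,r]^s$ and $|y|\le2r$, put
$$T=\{u:\ \langle v_i,u\rangle>x_i\text{ for all }i,\ \ \langle v,u\rangle<y\}.$$
On $T$ we have
$$\sum_i\gamma_i(\langle v_i,u\rangle-x_i)<y-\sum_i\gamma_ix_i\le Cr,$$
and every summand is positive. Thus $|u|\le Cr$ on $T$, and we fix $A$ so that the closure of $T$ lies in $B(e,Ar)$.

The same $d$ strict inequalities, written for $w\in\mathbb S$, imply $(y-\sum_i\gamma_ix_i)w_d>0$. If $T$ is nonempty, this forces $w_d>0$. So a nonempty $T$ is, up to its boundary, an entire cell of these $d$ queries.

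It remains a cell if the other $t-d$ hyperplanes miss $B(e,Ar)$. This has probability at least $1-CtAr\ge1/2$, once $c_0$ is small. Different $d$-subsets of the queries give different simplices almost surely, since a simplex determines its facets. There are $\binom td\ge(t/d)^d$ such subsets.

Let $Y$ be drawn uniformly from $Y_{\ell1},\dots,Y_{\ell N_\ell}$, and put $f=JY$ in the chart. Then $m_\ell(T)=\mathbb E_Y(\int_Tf\,du)^2$. The offsets have density at least $c$ on $[-2,2]$, so
$$\Phi(Ar)\ge c\,t^d\;\mathbb E\bigg[\mathbb 1_{\rm good}\int_{-2r}^{2r}\int_{[-r,r]^s}\Big(\int_Tf\,du\Big)^2dx\,dy\bigg],\tag{8}$$
where the expectation is over $Y$ and the directions.

**Then, use $s$ facets to build a window.** Fix a smooth function $\chi_0$ supported in the unit ball of $\mathbb R^s$ and equal to one on the ball of radius $1/2$. Put $\chi(u)=\chi_0(u/r)$ and $g=\chi f$.

For good directions, express $\chi$ in the coordinates $x_i=\langle v_i,u\rangle$, and let $\omega=\partial_{x_1}\cdots\partial_{x_s}\chi$. Then $\omega$ is supported in $[-r,r]^s$ and $|\omega|\le Cr^{-s}$. The fundamental theorem of calculus gives
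$$\chi(u)=\int\omega(x)\prod_i\mathbb 1[\langle v_i,u\rangle>x_i]\,dx.$$
Consequently,
$$H_v(y):=\int_{\langle v,u\rangle<y}g\,du=\int\omega(x)\Big(\int_Tf\,du\Big)dx.$$
Since $\int\omega^2\le Cr^{-s}$, Cauchy–Schwarz and (8) yield
$$\Phi(Ar)\ge c\,t^dr^s\;\mathbb E_Y\mathbb E_v\int_{-2r}^{2r}H_v(y)^2\,dy.\tag{9}$$
We have removed the indicator using the facts that $H_v$ does not depend on $v_1,\dots,v_s$ and that $\Pr[\text{good}\mid v]$ is a positive constant.

**Finally, bound the discrepancy seen by the last facet.** For $0<h\le r$, let $D_v(y)=H_v(y+h)-H_v(y)$. This function vanishes outside $[-r-h,r]$, so $\|D_v\|_2^2\le4\int_{-2r}^{2r}H_v^2$. With the convention $\hat g(\xi)=\int g(u)e^{-i\langle\xi,u\rangle}du$,
$$|\hat D_v(\zeta)|=\Big|\frac{2\sin(\zeta h/2)}{\zeta}\Big|\,|\hat g(\zeta v)|\ge\frac h2|\hat g(\zeta v)|\qquad\text{for }|\zeta|\le1/h.$$
Plancherel's identity and polar coordinates give
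$$\mathbb E_v\|D_v\|_2^2\ge ch^2\int_{|\xi|\le1/h}\frac{|\hat g(\xi)|^2}{|\xi|^{s-1}}\,d\xi\ge c\,h^d\big(\|g\|_2^2-h^2\|\nabla g\|_2^2\big).$$
By Appendix A, $\mathbb E_YY^2=1$ and $\mathbb E_Y|\nabla Y|^2\le C\ell^2$ at every point. Therefore
$$\mathbb E_Y\|g\|_2^2\ge cr^s,\qquad\mathbb E_Y\|\nabla g\|_2^2\le Cr^s(\ell+1/r)^2.$$
Choose $h$ to be a small constant times $(\ell+1/r)^{-1}$. The expectation in (9) is then at least $cr^s(\ell+1/r)^{-d}$, which proves (7). ∎

### 6.3 Proof of Lemma 6

Let $h=1/(2\sqrt sL)$, and consider in the chart the $M^s$ disjoint cubes
$$\prod_{i=1}^s\Big[\frac{j_i}M,\frac{j_i}M+h\Big),\qquad j\in\{0,\dots,M-1\}^s.$$
The two queries $e_i-be_d$ and $e_i-(b+h)e_d$ receive the answers $1$ and $0$ exactly when $w_d>0$ and $b\le u_i<b+h$.

The batch questionnaire asks this pair for every $i\le s$ and every $b\in\{0,1/M,\dots,(M-1)/M\}$. The interactive questionnaire first selects $j_i$ by binary search with $\log_2M$ queries, as if $w_d>0$ and $0\le u_i<1$. It then asks the pair for $b=j_i/M$. In both cases every cube is a cell.

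Each cube has area at least $cL^{-s}$ and diameter at most $1/(2L)$. Since $P_\ell(\cos\theta)\ge1-\ell\theta$, formula (3) gives $m_\ell(U)\ge\sigma(U)^2/2$ for each cube $U$ and each $\ell\le L$. Apply a uniformly random orthogonal map to the questionnaire. It becomes isotropic, and (4) gives $\kappa_\ell\ge cM^sL^{-s}$. ∎

## 7 Final bound on the number of voters

Here we prove Theorem 2, and with it Theorem 1. We use that multiplying the argument of $I$ by a constant changes $I$ by at most a constant factor, uniformly in $t$.

### 7.1 Upper bound

**Lemma 8.** *Suppose the voters answer independent copies of an isotropic questionnaire with $V(L)<\infty$. Then there is an estimator such that, for every $\mu$,*
$$\mathbb E\,W_1(\hat\mu,\mu)\le\frac CL+C\sqrt{\frac{V(L)}n}.$$

*Proof.* Write $\overline Y(U)=\sigma(U)^{-1}\int_UY\,d\sigma$. Fix $w$, and consider the linear functional $Y\mapsto\mathbb E\,\overline Y(U(w))$ on harmonics of degree $\ell$. It is invariant under orthogonal maps fixing $w$, so it is a multiple of evaluation at $w$ (Appendix A). By isotropy the multiple does not depend on $w$. To identify it, multiply by $Y(w)$, integrate over $w$, and average over the basis. This gives
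$$\mathbb E\,\overline Y(U(w))=\kappa_\ell Y(w)\qquad\text{for every }w.$$
Similarly,
$$\sum_j\mathbb E\,\overline Y_{\ell j}(U(w))^2=N_\ell\,\mathbb E\,\frac{m_\ell(U(w))}{\sigma(U(w))^2}$$
does not depend on $w$. It therefore equals its average over $w$, which is $N_\ell\kappa_\ell$.

Let $U_i$ be the cell reported by voter $i$, and set
$$Z_{\ell j}=\frac1{n\kappa_\ell}\sum_{i=1}^n\overline Y_{\ell j}(U_i),\qquad\mu_{\ell j}=\int Y_{\ell j}\,d\mu.$$
Then $\mathbb EZ_{\ell j}=\mu_{\ell j}$ and $\sum_j\operatorname{Var}Z_{\ell j}\le N_\ell/(n\kappa_\ell)$. Identify measures with their coefficients, and write $\|a\|_*^2=\sum_{\ell=1}^L\ell^{-2}\sum_ja_{\ell j}^2$. Let $\hat\mu$ be a probability measure minimizing $\|Z-\hat\mu\|_*$. By the triangle inequality,
$$\mathbb E\|\hat\mu-\mu\|_*\le2\,\mathbb E\|Z-\mu\|_*\le2\sqrt{V(L)/n}.\tag{10}$$

Let $\varphi$ be 1-Lipschitz. By Jackson's theorem there is a polynomial $F$ of degree at most $L$ with $\|\varphi-F\|_\infty\le C/L$. Its coefficients satisfy
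$$\Big(\sum_{\ell\le L,\,j}\ell^2F_{\ell j}^2\Big)^{1/2}\le\|\nabla\varphi\|_2+L\|\varphi-F\|_2\le C.$$
Cauchy–Schwarz gives $\int\varphi\,d(\hat\mu-\mu)\le C/L+C\|\hat\mu-\mu\|_*$. Take the supremum over $\varphi$ and apply (10). ∎

By Theorem 3 and Lemma 8, the error is at most $C/L$ once $n\ge L^{d-1}/I(1/L)$. Taking $L=\lceil C/\varepsilon\rceil$ proves the upper bound in Theorem 2.

### 7.2 Lower bound

Let $\delta$ be small. Choose $K\asymp\delta^{-s}$ disjoint caps $B_1,\dots,B_K$ of radius $\delta$. In each cap take a smooth function $\varphi_j$, the difference of two congruent disjoint bumps, such that
$$\int\varphi_j\,d\sigma=0,\qquad|\varphi_j|\le\delta/2,\qquad|\nabla\varphi_j|\le1,\qquad\int\varphi_j^2\,d\sigma\ge c\delta^{s+2}.$$
Put $\psi_j=\varphi_j/\delta$. For $\tau\in\{\pm1\}^K$, let $\mu_\tau$ have density $1+\sum_j\tau_j\psi_j\ge1/2$. Testing against the 1-Lipschitz function $\sum_j\tau_j\varphi_j$ gives
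$$W_1(\mu_\tau,\mu_{\tau'})\ge c\,\delta^{s+1}\,\#\{j:\tau_j\ne\tau_j'\}.\tag{11}$$
The information that a partition carries about $\tau$ is measured by
$$G(\mathcal P)=\sum_{j=1}^K\sum_{U\in\mathcal P}\frac{(\int_U\psi_j\,d\sigma)^2}{\sigma(U)}.$$

**Lemma 9.** *Every deterministic batch or interactive questionnaire has $G(\mathcal P)\le C\,I(\delta)$, with the function $I$ of its class. The passive questionnaire has $\mathbb E\,G(\mathcal P)\le C\,I(\delta)$.*

The proof is in Appendix C.

Fix a protocol. Let $\mathbb P_\tau$ be the law under $\mu_\tau$ of the transcript, including the protocol's random seed. Let $\tau^j$ be $\tau$ with coordinate $j$ flipped. Given the seed and the earlier interviews, voter $i$ faces a deterministic partition $\mathcal P_i$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
$$\sum_j\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau^j})\le\sum_{i=1}^n\mathbb E_\tau\sum_j\sum_{U\in\mathcal P_i}\frac{(2\int_U\psi_j\,d\sigma)^2}{\sigma(U)/2}=8\sum_{i=1}^n\mathbb E_\tau G(\mathcal P_i)\le Cn\,I(\delta).$$
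Suppose $n\le cK/I(\delta)$ with $c$ small. By Pinsker's and Jensen's inequalities, $K^{-1}\sum_j\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau^j})\le1/2$ for every $\tau$.

We finish with Assouad's argument. Given an estimator $\hat\mu$, let $\mu_{\hat\tau}$ be a nearest member of the family, so that $W_1(\mu_{\hat\tau},\mu_\tau)\le2W_1(\hat\mu,\mu_\tau)$. For uniform $\tau$,
$$\sum_j\Pr[\hat\tau_j\ne\tau_j]\ge\frac12\sum_j\big(1-\mathbb E\,\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau^j})\big)\ge\frac K4.$$
By (11), some $\mu_\tau$ has expected error at least $c\delta^{s+1}K\ge c\delta$. Taking $\delta=C\varepsilon$ with $C$ large proves $n^*(\varepsilon,t)\ge c\,\varepsilon^{-s}/I(\varepsilon)$. ∎

## 8 Discussions

### 8.1 Noisy answers

The passive rate survives random errors in the answers, but the advantage of designed questions does not.

**Proposition 10.** *Suppose each answer is flipped independently with a known probability $\eta\in(0,1/2)$. For every fixed $t\ge2$, all three classes have $n^*(\varepsilon,t)\asymp\varepsilon^{-(2d-1)}$ for small $\varepsilon$, with constants depending on $d,t,\eta$.*

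*Proof.* For the upper bound, use two passive queries with noisy answers $r_1,r_2$ and slice $S=S_{\pi/2}$. The bounded variable
$$\hat b=\frac{(r_1-\eta)(1-r_2-\eta)}{(1-2\eta)^2}$$
has conditional mean $\mathbb 1[w\in S]$. By the invariance argument of Lemma 8, $\hat b\,\lambda_\ell(\pi/2)^{-1}\int_SY_{\ell j}\,d\sigma$ is unbiased for $Y_{\ell j}(w)$. Its second moments, summed over $j$, are at most $CN_\ell/\lambda_\ell(\pi/2)\le CN_\ell\ell^d$. The rest of Section 7.1 is unchanged.

For the lower bound, fix a decision tree and a string of answers. Its probability given $w$ lies in $[\eta^t,1]$, and is constant on each cap that misses the $t$ hyperplanes along its path. Such caps contribute nothing to the $\chi^2$ divergences. The other caps have total area at most $Ct\delta$, and each has area at most $C\delta^s$. Summing over $j$ and over the $2^t$ strings bounds one voter's divergences by $Ct2^t\eta^{-t}\delta^d$. Section 7.2 then gives $n^*\ge c\varepsilon^{-s-d}$. ∎

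### 8.2 Smooth populations

For an integer $\beta\ge1$, let $\mathcal M_\beta$ be the class of probability measures with $\sum_{\ell\ge1,j}\ell^{2\beta}\mu_{\ell j}^2\le1$.

**Proposition 11.** *Over $\mathcal M_\beta$, for all $t\ge2$ and small $\varepsilon$, the number of voters needed has order $\delta^{-(2\beta+d-1)}/I(\delta)$, where $\delta=\varepsilon^{1/(\beta+1)}$. The constants depend only on $d$ and $\beta$.*

*Proof.* In Lemma 8, minimize over $\mathcal M_\beta$. Parseval's identity and Cauchy–Schwarz give $W_1(\hat\mu,\mu)\le\|\hat\mu-\mu\|_*+2L^{-\beta-1}$. Now apply (10) and Theorem 3 with $L\asymp1/\delta$.

For the lower bound, use rescaled copies of a fixed smooth bump, so that the derivatives of $\psi_j$ of order $i\le\beta$ are $O(\delta^{-i})$. Replacing $\psi_j$ by $c\delta^\beta\psi_j$ puts every $\mu_\tau$ in $\mathcal M_\beta$. It multiplies the bound (11) by $c\delta^\beta$ and multiplies $G$ by $c^2\delta^{2\beta}$. Section 7.2 gives the claim. ∎

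With two passive comparisons the error is thus $n^{-(\beta+1)/(2\beta+2d-1)}$. This is the Wasserstein counterpart of the rate of Gautier and Kitamura (2013), without their restriction on the support.

### 8.3 Other settings

Our constants depend on $d$, and we have not tracked how. An exponent linear in $d$ is unavoidable for unrestricted populations, even with exact observations. We have not treated $d\le3$, where the summation behind (5) changes form. Nor have we treated Bradley–Terry noise, which blurs the boundaries of the cells on which our estimates rely.

## 9 Conclusion

We have determined how many voters are needed to learn a population of linear preferences, in every fixed dimension $d\ge4$, for any number $t\ge2$ of random, designed or adaptive comparisons per voter. The answer is governed by the spectrum of the partition that the questions induce, and hence by its thin cells. Finding the best questions when they must come from a given pool of alternatives remains open.

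## Appendix A: Spherical harmonics and the spectrum of monomials

We use the following standard facts (Dai and Xu, 2013).

1. The dimension satisfies $N_\ell\le C\ell^{d-2}$ for $\ell\ge1$.
2. The addition formula is $\sum_jY_{\ell j}(w)Y_{\ell j}(w')=N_\ell P_\ell(\langle w,w'\rangle)$. Also $\sum_j|\nabla Y_{\ell j}(w)|^2=N_\ell\,\ell(\ell+d-2)$.
3. A harmonic of degree $\ell$ that is invariant under all orthogonal maps fixing $w$ is a multiple of $P_\ell(\langle w,\cdot\rangle)$. By duality, an invariant linear functional is a multiple of evaluation at $w$.
4. We have $|P_\ell|\le1$ on $[-1,1]$. Bernstein's inequality for trigonometric polynomials then gives $P_\ell(\cos\theta)\ge1-\ell\theta$.
5. A Lipschitz function satisfies $\|\nabla\varphi\|_2^2=\sum_{\ell,j}\ell(\ell+d-2)\varphi_{\ell j}^2$.
6. Jackson's theorem: a 1-Lipschitz function on $\mathbb S$ is within $C/L$, uniformly, of a polynomial of degree at most $L$ (Newman and Shapiro, 1964).

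Rodrigues' formula and $\ell$ integrations by parts show that $e_{p\ell}=0$ unless $p-\ell$ is even and nonnegative. In that case they give
$$e_{p\ell}=\frac{\Gamma(d/2)\,p!}{2^p\,\big(\frac{p-\ell}2\big)!\;\Gamma\big(\frac{p+\ell+d}2\big)}=\Gamma(d/2)\cdot2^{-p}\binom p{\frac{p+\ell}2}\cdot\frac{\Gamma\big(\frac{p+\ell}2+1\big)}{\Gamma\big(\frac{p+\ell+d}2\big)}.$$
For $p\ge\ell^2\ge1$, Stirling's formula bounds the middle factor below by $cp^{-1/2}$ and the last factor below by $cp^{1-d/2}$. If also $p\le3\ell^2$, it follows that $e_{p\ell}\ge c\ell^{-(d-1)}$.

## Appendix B: The kernel of a slice: Proof of Lemma 7

Let $\gamma=\cos\alpha$ and suppose $|z|<1$. We need the probability that all coordinates of the Gaussian vector
$$\big(\langle x,w\rangle,\ -\langle y,w\rangle,\ \langle x,w'\rangle,\ -\langle y,w'\rangle\big)$$
are positive. Its covariance and inverse covariance are
$$\Sigma=\begin{pmatrix}1&z\\z&1\end{pmatrix}\otimes\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix},\qquad\Sigma^{-1}\propto\begin{pmatrix}1&-z\\-z&1\end{pmatrix}\otimes\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}.$$

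Plackett's formula (1954) gives the derivative of an orthant probability with respect to the correlation of two coordinates. It equals their joint density at $(0,0)$, times the probability that the other coordinates are positive given that these two vanish. A standard Gaussian pair with correlation $\rho$ has density $k'(\rho)$ at the origin, and both of its coordinates are positive with probability $k(\rho)$.

The pairs $(1,3)$ and $(2,4)$ have correlation $z$. Reading off $\Sigma^{-1}$, each has conditional correlation $z$ given the other. The pairs $(1,4)$ and $(2,3)$ have correlation $-\gamma z$, and each has conditional correlation $\gamma z$ given the other. The remaining correlations do not depend on $z$. Since $k'$ is even,
$$\frac d{dz}\Pr[w,w'\in S_\alpha]=2k'(z)k(z)-2\gamma k'(\gamma z)k(\gamma z).$$
At $z=0$, the events $w\in S_\alpha$ and $w'\in S_\alpha$ are independent, and each has probability $\alpha/(2\pi)$. Integrating proves the formula for $|z|<1$. At $z=1$ both sides equal $\alpha/(2\pi)$, and at $z=-1$ both vanish. ∎

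## Appendix C: Counting thin cells: Proof of Lemma 9

By Cauchy–Schwarz, $G(\mathcal P)\le\sum_j\|\psi_j\|_2^2\le1$.

Let $U^\delta=\{w\in U:B(w,2\delta)\not\subseteq U\}$. If $B_j\subseteq U$, then $\int_U\psi_j\,d\sigma=0$. Otherwise $U\cap B_j\subseteq U^\delta$, and $(\int_U\psi_j\,d\sigma)^2\le\sigma(B_j)\,\sigma(U\cap B_j)$. The caps are disjoint, so
$$G(\mathcal P)\le C\delta^s\sum_{U\in\mathcal P}\frac{\sigma(U^\delta)}{\sigma(U)}\le C\delta^s|\mathcal P|.\tag{12}$$
Together with $|\mathcal P|\le2^t$ and (2), this proves the batch and interactive cases. The rest of the proof concerns passive queries.

**The boundary fraction of a cell.** Given $U\in\mathcal P$, orient the unit queries $q_1,\dots,q_t$ so that $\langle q_i,w\rangle\ge0$ on $U$. Let $z_U$ be the point of their convex hull nearest the origin. It is nonzero because $U$ has an interior point. Put $\rho(U)=|z_U|$ and $e=z_U/|z_U|$. Then $\langle q_i,e\rangle\ge\rho(U)$ for all $i$, and in particular $e\in U$.

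Suppose $a=2\delta/\rho(U)<1$, and let $\widehat U=\{bw:w\in U,\ 0\le b\le1\}$. Every point $x$ of $(1-a)\widehat U+ae$ has $|x|\le1$ and $\langle q_i,x\rangle\ge2\delta$ for all $i$. Hence $x/|x|\in U\setminus U^\delta$. Comparing volumes gives $\sigma(U\setminus U^\delta)\ge(1-a)^d\sigma(U)$. Thus, for every value of $a$,
$$\frac{\sigma(U^\delta)}{\sigma(U)}\le2d\,\min\Big\{1,\frac\delta{\rho(U)}\Big\}.\tag{13}$$

**The number of thin cells.** Let $Q(r)=\mathbb E\,\#\{U\in\mathcal P:\rho(U)\le r\}$ and $t'=\min\{t,d\}$. The point $z_U$ lies in a supporting hyperplane of the convex hull. By Carathéodory's theorem, it lies in the convex hull of some $t'$ of the oriented queries, and it is the nearest point of that smaller hull too. This signed subset determines $z_U$, and so determines $U$.

It therefore suffices to count signed $t'$-subsets whose convex hull comes within $r$ of the origin. There are $2^{t'}\binom t{t'}$ signed subsets in all. In a convex combination of $t'$ vectors, some coefficient is at least $1/t'$. If the combination has norm at most $r$, the corresponding vector is within $t'r$ of the span of the others. For independent uniform unit vectors this has probability at most $Cr^{d-t'+1}$. Combining this with (2),
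$$Q(r)\le\begin{cases}C\min\{r^2,1\}&\text{if }t<d,\\ C\min\{t^dr,\ t^{d-1}\}&\text{if }t\ge d.\end{cases}$$
It follows that
$$\mathbb E\sum_U\min\Big\{1,\frac\delta{\rho(U)}\Big\}=\delta\int_\delta^\infty\frac{Q(r)}{r^2}\,dr\le\begin{cases}C\delta&\text{if }t<d,\\ C\,t^d\delta\log\big(2+\frac1{t\delta}\big)&\text{if }t\ge d.\end{cases}$$
Together with (12), (13) and $G\le1$, this gives $\mathbb E\,G(\mathcal P)\le C\,I(\delta)$. ∎
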